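# How Ill-Conditioned Can a Banded Online Newton Preconditioner Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparsified Online Newton method (SONew) replaces the inverse of a gradient statistics matrix $H$ by the matrix $X_b$ of band size $b$ that is closest to it in LogDet divergence. Widening the band can only decrease that divergence. We ask what it can do to the condition number of $X_bH$, and determine the worst case up to constants. If $H$ has condition number at most $\kappa$, then in every dimension the eigenvalues of $X_bH$ lie between constant multiples of $b^{-\alpha}$ and $b^{\alpha}$, where
$$\alpha=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$$
and the constants depend only on $\kappa$. Both ends are attained. In dimension $n\ge 2b$, the worst-case condition number of $X_bH$ is of order $b^{\alpha}\min\{b^{\alpha},n/b\}$. Thus a matrix of condition number $3$ can have condition number of order $b^{2/3}$ after preconditioning. The results apply equally to the banded maximum-determinant completion and to the banded Vecchia approximation. Averaging $X_b$ over a range of band sizes removes the growth at the same order of cost.

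## 1 Introduction

Full-matrix online Newton methods multiply the gradient by the inverse of $H=\epsilon I+\sum_s g_sg_s^T/\lambda_s$, which is too expensive for large models. Devvrit et al. [1] introduced SONew, which stores only the entries of $H$ within distance $b$ of the diagonal. It preconditions with the banded matrix $X_b$ that best approximates $H^{-1}$ in LogDet divergence. The band size is meant to trade cost for quality, and in their ablation the training loss improves as $b$ runs through $0,1,4,10$.

There is a good reason to expect this. The feasible sets are nested, so the divergence is nonincreasing in $b$. However, the admissible step size and the worst-case convergence rate on a quadratic depend on the extreme eigenvalues of $X_bH$. The regret analysis of [1] also rests on bounds for the norms of the preconditioner and its inverse. Those bounds come from $2\times2$ formulas and cover only $b=1$. This leads to our question: *if $H$ is well conditioned, how badly conditioned can SONew make it?*

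We answer this for all $n\ge 2b$, up to constants that depend only on the condition number bound $\kappa$. First, we bound the spectrum of $X_bH$ on both sides, independently of the dimension and with no structural assumption on $H$ (Theorem 3.1). The proof writes $x^TX_bx$ as the sum of squared increments of the solutions of $Hy=x$ on a sliding window, and then uses Fourier analysis in the position of the window. Second, we construct matrices that attain each bound, with no loss in the exponent and no logarithmic factor (Theorem 3.2). These matrices have unit diagonal, so on them a wide band is worse than no preconditioning by an unbounded factor. Third, we show that the mean of $X_m,\dots,X_{2m-1}$ has condition number bounded independently of $m$ (Theorem 3.4). It also approximates $H^{-1}$ nearly as well as any matrix of band size $m$.

## 2 Background

We write $S_n^{++}$ for the real positive definite $n\times n$ matrices and $\preceq$ for the Loewner order. The Euclidean and spectral norms are denoted $\|\cdot\|$, and $\|y\|_H^2=y^THy$. For a matrix with positive eigenvalues, $\operatorname{cond}=\lambda_{\max}/\lambda_{\min}$. Intervals $[i,j]$ of indices are sets of integers, and $[n]=[1,n]$. A matrix has band size $b$ if its entries vanish for $|i-j|>b$. Throughout, $\kappa>1$ and
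$$k=\frac{\kappa-1}{\kappa+1},\qquad \alpha=\frac2\pi\arcsin k\in(0,1).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$.

### 2.1 The banded LogDet preconditioner

For $H\in S_n^{++}$, the SONew preconditioner is
$$X_b=X_b(H)=\arg\min\{-\log\det X+\operatorname{Tr}(XH):\ X\in S_n^{++}\text{ has band size }b\}.\tag{1}$$
The optimality condition says that $X_b^{-1}$ agrees with $H$ on the band. Hence $\operatorname{Tr}(X_bH)=n$, and $\lambda_{\min}(X_bH)\le1\le\lambda_{\max}(X_bH)$. The product $X_bH$ does not change when $H$ is multiplied by a positive scalar. Every $H\succeq\epsilon I$ is the statistics matrix of some gradient sequence.

For a finite set $W\subset\mathbb Z$, let $R_W$ be the inverse of the principal submatrix of $H$ on $W\cap[n]$, padded with zeros. By [1, Theorem 3.2], $X_b=LDL^T$, where $L$ is unit lower triangular and banded, $D$ is diagonal, and with $I_j=[j+1,j+b]\cap[n]$,
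$$L_{I_jj}=-H_{I_jI_j}^{-1}H_{I_jj},\qquad D_{jj}^{-1}=H_{jj}-H_{I_jj}^TH_{I_jI_j}^{-1}H_{I_jj}.$$
The block inversion formula identifies the $j$th rank-one term of $LDL^T$ with $R_{[j,j+b]}-R_{[j+1,j+b]}$. This difference vanishes for $j\notin[n]$. Therefore
$$X_b=\sum_{j=1}^n\big(R_{[j,j+b]}-R_{[j+1,j+b]}\big)=\Sigma_{b+1}-\Sigma_b,\qquad \Sigma_N:=\sum_{j\in\mathbb Z}R_{[j+1,j+N]}.\tag{2}$$

Two elementary bounds hold when $\operatorname{cond}(H)\le\kappa$ and $b\ge1$:
$$\lambda_{\max}(X_bH)\le\kappa(b+1),\qquad \lambda_{\min}(X_bH)\ge\frac1{\kappa\lceil n/b\rceil}.\tag{3}$$
The first holds because $X_b\preceq\Sigma_{b+1}$ and each index lies in $b+1$ windows. For the second, partition $X_b^{-1}$ into $\lceil n/b\rceil$ diagonal blocks of order at most $b$. These are blocks of $H$, and the norm of a positive definite matrix is at most the sum of the norms of its diagonal blocks. Together, the bounds (3) give only $\operatorname{cond}(X_bH)\lesssim n$.

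## 3 Conditioning of Banded SONew

### 3.1 Dimension-free spectral bounds

**Theorem 3.1** (Two-sided bound for banded structures). *Let $H\in S_n^{++}$ satisfy $\operatorname{cond}(H)\le\kappa$, and let $b\ge1$. Then*
$$\frac{1}{45\,\kappa^2\,b^{\alpha}}\,H^{-1}\ \preceq\ X_b\ \preceq\ 132\,\kappa^3\,b^{\alpha}\,H^{-1}.$$

For the proof, we fix $x$ and follow the local solutions $y_j=R_{[j+1,j+b]}x$ as $j$ increases. The form $x^TX_bx$ is comparable to $\sum_j\|y_j-y_{j-1}\|_H^2$. During $b$ consecutive steps, each coordinate enters or leaves the window only once. As functions of $j$, its solution and its residual are therefore supported on opposite sides of one point, and they stay orthogonal after multiplication by an analytic weight. The weight yields a coercive estimate as long as its argument is below $\arccos k$ in absolute value. The powers $(1+1/b-z)^{\pm(1-\alpha)}$ use this whole range, and they give the two inequalities. Details are in Appendix A.2.

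### 3.2 Worst-case matrices

**Theorem 3.2** (Both bounds are attained). *For all $b\ge1$ and $n\ge2b$, there are $H',H''\in S_n^{++}$ with unit diagonal and condition number at most $\kappa$ such that*
$$\lambda_{\max}\big(X_b(H')H'\big)\gtrsim b^{\alpha},\qquad \lambda_{\min}\big(X_b(H'')H''\big)\lesssim b^{-\alpha}+\frac bn .$$

Both matrices are sections of $2\times2$ block Toeplitz operators. We first design the local solutions, and then choose the operator that produces them. For $H'$, one polynomial with values in a sector suffices. For $H''$, the local solution must be small at both ends of the window at once, which requires a correction spread over several scales. The proof is in Appendix A.3.

**Corollary 3.3** (Worst-case condition number). *For all $b\ge1$ and $n\ge2b$,*
$$\sup_{H\in S_n^{++},\ \operatorname{cond}(H)\le\kappa}\operatorname{cond}(X_bH)\ \asymp\ b^{\alpha}\min\Big\{b^{\alpha},\frac nb\Big\}.$$

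*Proof.* The upper bound follows from Theorem 3.1 and (3). For the lower bound with $n<4b$, use $H'$ and $\lambda_{\min}\le1$. For $n\ge4b$, take $H'\oplus H''$ with summands of orders $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. By (2), $X_b$ of a direct sum is the direct sum of the two preconditioners. ∎

**Table 1.** Growth of the worst-case condition number $b^{2\alpha}$, valid when $n\ge b^{1+\alpha}$ and $n\ge 2b$.

| $\kappa$ | near $1$ | $3$ | $3+2\sqrt2$ | $7+4\sqrt3$ | large |
|---|---|---|---|---|---|
| $2\alpha$ | $\approx\frac2\pi(\kappa-1)$ | $2/3$ | $1$ | $4/3$ | $\approx2-\frac{8}{\pi\sqrt\kappa}$ |

To interpret this, consider $f(w)=\frac12w^THw$ with the preconditioner frozen at $X_b(H)$. With the best constant step size, the worst-case contraction factor in the $H$-norm is $(r-1)/(r+1)$, where $r=\operatorname{cond}(X_bH)$. On our examples in the range of Table 1, halving the error takes order $b^{2\alpha}$ steps. Plain gradient descent takes $O(\kappa)$ steps.

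### 3.3 Stabilizing the preconditioner

Formula (2) shows that $X_b$ is a difference of two sums that are each of size about $b$. Averaging over $b$ makes these differences telescope. Define
$$\bar X_m=\frac1m\sum_{b=m}^{2m-1}X_b=\frac{\Sigma_{2m}-\Sigma_m}{m}.$$
This matrix has band size $2m-1$ and depends only on that band of $H$. It can be formed in $O(nm^3)$ flops, the same order as the algorithm of [1] for $X_{2m-1}$.

**Theorem 3.4** (Averaged preconditioner). *Let $\operatorname{cond}(H)\le\kappa$ and $m\ge1$.*

1. *We have $\frac1{2\kappa^2}H^{-1}\preceq\bar X_m\preceq2\kappa H^{-1}$.*
2. *Suppose some $Z$ of band size $m$ satisfies $(1-\delta)H^{-1}\preceq Z\preceq(1+\delta)H^{-1}$ with $0\le\delta<1$. Then all eigenvalues of $\bar X_mH$ are within $(3\kappa+1)\delta$ of $1$.*

The proof is in Appendix A.4. Neither statement holds for $X_b$ with any constant independent of $b$. For the second, the examples of Theorem 3.2 admit $Z=I$ and $\delta=k$, and $k$ can be arbitrarily small.

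## 4 Related Work

The matrix $X_b^{-1}$ is the band extension of Dym and Gohberg [2], which is the maximum-determinant completion of the band of $H$ [3]. The same factorization is the banded case of Vecchia's approximation [4] and of the factorized sparse approximate inverse [5]. It minimizes Kaporin's condition number, a ratio of arithmetic and geometric means of eigenvalues [6]; see Kaminetz and Webber [7] for a recent treatment. Bickel and Levina [8] obtain operator-norm guarantees for the banded Cholesky approximation under decay assumptions on the Cholesky factor. For $b=1$, Devvrit et al. [1, Appendix A.2] bound $X_1$ and its inverse in terms of the largest correlation between neighbours. We know of no earlier sharp spectral bound in $b$ that assumes only a condition number bound.

The closest earlier results concern Toeplitz matrices. There, away from its corners, $X_b$ is Toeplitz with symbol $|\varphi_b|^2$, where $\varphi_b$ is the orthonormal polynomial for the symbol $w$ of $H$. Bounding $\varphi_b$ is Steklov's problem [9, 10]. For $1\le w\le\kappa$ with $\kappa>2$, Denisov [11] presents Nazarov's bound $\|\varphi_b\|_\infty\lesssim b^{1/2-c/\kappa}$ and constructs weights with $\|\varphi_b\|_\infty\gtrsim b^{1/2-C\kappa^{-1/4}}$. For $\kappa\le2$, he gives upper and lower exponents proportional to $\kappa-1$. The possibility that $\lambda_{\max}(X_bH)$ is unbounded is therefore implicit in [11]. Our contribution is the exact order over all matrices, at both ends of the spectrum.

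Several techniques are borrowed. Testing against an analytic function with bounded argument is the method of Helson and Szegő [12]. Fejér means of fractional powers of $1-z$ are used in [9, 11]. Summing a cutoff over its translates is the IMS localization device from spectral theory. The number $1-\alpha=\frac4\pi\arctan\kappa^{-1/2}$ also appears as a sharp Hölder exponent for planar elliptic equations [13], although we do not use that result.

Averaging over orders goes back to Burg [14], who related the maximum entropy and maximum likelihood spectral estimates in this way. Differences of window sums at sizes $2m$ and $m$ appear in the tapering estimator of Cai, Zhang and Zhou [15] and in the local cropping estimator of Liu and Ren [16]. The preconditioner $\bar X_m$ adapts these ideas.

## 5 Conclusions and Future Work

We have determined the worst-case spectral behaviour of the banded LogDet preconditioner at fixed $\kappa$. A wider band never increases the LogDet divergence, but it can raise the condition number to order $b^{2\alpha}$, and no further. Averaging over band sizes removes this effect.

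The results have the following limitations: 1) the constants are not optimized, and the examples need $b$ large in terms of $\kappa$, so they do not contradict the measurements in [1] for $b\le10$; 2) the theorems concern the preconditioner for a given statistics matrix and are not regret bounds; 3) the examples are block Toeplitz, and we do not claim that scalar Toeplitz matrices attain the exponent; 4) we have not tested $\bar X_m$ in training. The sharp joint dependence on $b$ and $\kappa$, and the corresponding exponents for other sparsity graphs, are left for future work.

## References

[1] Devvrit, S. S. Duvvuri, R. Anil, V. Gupta, C.-J. Hsieh, and I. Dhillon. A computationally efficient sparsified online Newton method. arXiv:2311.10085, 2023.

[2] H. Dym and I. Gohberg. Extensions of band matrices with band inverses. *Linear Algebra Appl.*, 36, 1981.

[3] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 58, 1984.

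[4] A. V. Vecchia. Estimation and model identification for continuous spatial processes. *J. Roy. Statist. Soc. B*, 50, 1988.

[5] L. Yu. Kolotilina and A. Yu. Yeremin. Factorized sparse approximate inverse preconditionings I. Theory. *SIAM J. Matrix Anal. Appl.*, 14, 1993.

[6] I. E. Kaporin. New convergence results and preconditioning strategies for the conjugate gradient method. *Numer. Linear Algebra Appl.*, 1, 1994.

[7] E. Kaminetz and R. J. Webber. Everything is Vecchia: Unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709, 2026.

[8] P. J. Bickel and E. Levina. Regularized estimation of large covariance matrices. *Ann. Statist.*, 36, 2008.

[9] A. Aptekarev, S. Denisov, and D. Tulyakov. On a problem by Steklov. *J. Amer. Math. Soc.*, 29, 2016.

[10] M. Alexis, A. Aptekarev, and S. Denisov. Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials. arXiv:1912.09377, 2019.

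[11] S. Denisov. The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$. arXiv:1611.00267, 2016.

[12] H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 51, 1960.

[13] L. C. Piccinini and S. Spagnolo. On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa*, 26, 1972.

[14] J. P. Burg. The relationship between maximum entropy spectra and maximum likelihood spectra. *Geophysics*, 37, 1972.

[15] T. T. Cai, C.-H. Zhang, and H. H. Zhou. Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.*, 38, 2010.

[16] Y. Liu and Z. Ren. Minimax estimation of large precision matrices with bandable Cholesky factor. arXiv:1712.09483, 2017.

## A Supplementary material

We scale $H$ so that its spectrum lies in $[1-k,1+k]$, that is, $\|I-H\|\le k$. Note that $\kappa=(1+k)/(1-k)$. We extend $H$ to the index set $\mathbb Z$ by the identity, and extend vectors $x\in\mathbb R^n$ by zeros. Integrals are over the unit circle $z=e^{i\theta}$, $|\theta|\le\pi$, with measure $d\theta/2\pi$.

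### A.1 Properties of the local solutions

Fix $x$ and put $y_W=R_Wx$. This is the unique vector supported in $W$ with $(Hy_W)_i=x_i$ for all $i\in W$. Equivalently, it is the $H$-orthogonal projection of $H^{-1}x$ onto the space $\mathbb R^W$ of vectors supported in $W$. Hence, for $W\subseteq W'$,
$$\|y_{W'}-y_W\|_H^2=x^T(R_{W'}-R_W)x.\tag{4}$$
Writing $x_W$ for the restriction of $x$ to $W$, we also have
$$\|y_W\|\ge\frac{\|x_W\|}{1+k},\qquad x^TR_Wx\le\frac{\|x_W\|^2}{1-k}.\tag{5}$$
For a window length $N\ge1$, define
$$y_j=y_{[j+1,j+N]},\qquad u_j=y_j-y_{j-1},\qquad Q_N(x)=\sum_{j\in\mathbb Z}\|u_j\|_H^2.$$

**Lemma A.1** (Sliding window). *For $b\in\{N-1,N\}$,*
$$2(1-k)\,x^TX_bx\le Q_N(x)\le2(1+k)\,x^TX_bx.$$
*In particular, $\kappa^{-1}X_{N-1}\preceq X_N\preceq\kappa X_{N-1}$.*

*Proof.* Fix $j$, and let $A=[j,j+N-1]$, $B=A+1$, $S=A\cap B$ and $C=A\cup B$. The Schur complement $\Gamma$ of $H_{SS}$ in $H_{CC}$ is a $2\times2$ matrix with spectrum in $[1-k,1+k]$. So $\varrho=\Gamma_{12}/\sqrt{\Gamma_{11}\Gamma_{22}}$ satisfies
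$$1-\varrho^2\ge\frac{4\det\Gamma}{(\operatorname{Tr}\Gamma)^2}\ge1-k^2.$$

Write $\ominus$ for the $H$-orthogonal complement. In the plane $\mathbb R^C\ominus\mathbb R^S$, the lines $\mathbb R^A\ominus\mathbb R^S$ and $\mathbb R^B\ominus\mathbb R^S$ meet at an angle with cosine $|\varrho|\le k$. So do their complements in that plane, $\mathbb R^C\ominus\mathbb R^A$ and $\mathbb R^C\ominus\mathbb R^B$. Now
$$u_j=(y_B-y_S)-(y_A-y_S)=(y_C-y_A)-(y_C-y_B).$$
By (4), $\|u_j\|_H^2$ lies between $1-k$ and $1+k$ times each of
$$x^T(R_A+R_B-2R_S)x\qquad\text{and}\qquad x^T(2R_C-R_A-R_B)x.$$
By (2), these sum over $j$ to $2x^TX_{N-1}x$ and $2x^TX_Nx$ respectively. ∎

### A.2 Spectral bound analysis

#### A.2.1 Analytic weights

**Lemma A.2** (One-sided orthogonality). *Let $U,V$ be polynomials with coefficients in $\mathbb R^d$. Suppose that for each coordinate $i$, the function $U_i\overline{V_i}$ on the circle has either no negative frequencies or no positive frequencies. Let $h$ be analytic near the closed unit disc, with $h(0)$ real. Then*
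$$\int(\operatorname{Re}h)\|U\|^2\le h(0)\int\langle U,V\rangle+\int|h|\,\|U\|\,\|U-V\|.$$

*Proof.* Put $h_i=h$ in the first case and $h_i=\bar h$ in the second. Then $\int h_iU_i\overline{V_i}=h(0)\int U_i\overline{V_i}$, so
$$\int h_i|U_i|^2=h(0)\int U_i\overline{V_i}+\int h_iU_i\overline{(U_i-V_i)}.$$
Take real parts, sum over $i$, and apply the Cauchy–Schwarz inequality at each point. ∎

**Lemma A.3** (Coercivity). *Let $\beta=1-\alpha$, $\operatorname{Re}\zeta>0$ and $h=\zeta^{\pm\beta}$. Then*
$$\operatorname{Re}h-k|h|\ge(1-k)\,|\zeta|^{\pm\beta-1}\operatorname{Re}\zeta.$$

*Proof.* The function $t\mapsto\cos(\beta\arccos t)$ has derivative $\beta\sin(\beta\phi)/\sin\phi$ at $t=\cos\phi$. This increases with $\phi\in(0,\pi/2]$, because $\phi\cot\phi$ decreases. The function is therefore concave on $[0,1]$. Its endpoint values are $\cos(\beta\pi/2)=k$ and $1$, so $\cos\beta\phi-k\ge(1-k)\cos\phi$ for $|\phi|\le\pi/2$. Apply this with $\phi=\arg\zeta$. ∎

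For the rest of A.2, let $N=b$, $\varepsilon=1/N$ and $\zeta=1+\varepsilon-z$. On the circle,
$$\varepsilon\le|\zeta|\le3,\qquad \operatorname{Re}\zeta=\varepsilon+\tfrac12|1-z|^2.$$
We consider the times $0\le j\le N$ and restrict all vectors and matrices to $\Omega=[1,2N]$, which contains the windows $[j+1,j+N]$ for these times. During these times:

- a coordinate $i\le N$ lies in the window exactly when $j<i$;
- a coordinate $i>N$ lies in the window exactly when $j\ge i-N$.

Every estimate below also holds after translating the times and $\Omega$ by any integer.

#### A.2.2 Upper bound in Theorem 3.1

Let $\vartheta=\pi/(N+2)$. Put $\chi_j=\sin((j+1)\vartheta)$ for $0\le j\le N$, and $\chi_j=0$ otherwise. Let $\Lambda=\sum\chi_j^2$. Since $\chi$ is the leading eigenvector of a path, $\sum\chi_j\chi_{j-1}=\Lambda\cos\vartheta$. With $\hat\chi(z)=\sum\chi_jz^j$, this gives
$$\int|\zeta\hat\chi|^2=\Lambda\big(\varepsilon^2+2(1+\varepsilon)(1-\cos\vartheta)\big)\le\frac{11\Lambda}{N^2}.\tag{6}$$

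Define
$$U=\sum_j\chi_jy_jz^j,\qquad V=HU-\hat\chi x=\sum_j\chi_j(Hy_j-x)z^j.$$
The $j$th coefficient of $U_i$ vanishes when $i$ is outside the window. The $j$th coefficient of $V_i$ vanishes when $i$ is inside it. So the hypothesis of Lemma A.2 holds, and $\int\langle U,V\rangle=0$. Moreover, $\|U-V\|\le k\|U\|+|\hat\chi|\,\|x_\Omega\|$.

Take $h=\zeta^\beta$ and $\omega=\operatorname{Re}h-k|h|$, which is positive by Lemma A.3. Lemma A.2 gives $\int\omega\|U\|^2\le\|x_\Omega\|\int|h\hat\chi|\,\|U\|$. By Cauchy–Schwarz,
$$\int\omega\|U\|^2\le\|x_\Omega\|^2\int\frac{|h\hat\chi|^2}{\omega}.$$
Lemma A.3 says that $\omega\ge(1-k)|\zeta|^{-\alpha}\operatorname{Re}\zeta$, and hence
$$\omega\ge\frac{1-k}6|1-z|^2,\qquad \frac{|h|^2}\omega\le\frac{N^{1+\alpha}}{1-k}|\zeta|^2.$$
Using Parseval's identity and (6), we obtain
$$\sum_j\|\chi_jy_j-\chi_{j-1}y_{j-1}\|^2\le\frac{66\,\Lambda N^{\alpha-1}}{(1-k)^2}\|x_\Omega\|^2.$$

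Now sum over all integer translates. Each index lies in $2N$ translates of $\Omega$. Since $\cos\vartheta\ge\frac12$, the left sides add up to
$$\Lambda\sum_j\big(\|y_j\|^2+\|y_{j-1}\|^2-2\cos\vartheta\,\langle y_j,y_{j-1}\rangle\big)\ge\frac\Lambda2\sum_j\|u_j\|^2.$$
Thus $\sum_j\|u_j\|^2\le264N^\alpha(1-k)^{-2}\|x\|^2$. Lemma A.1 and $\|x\|^2\le(1+k)x^TH^{-1}x$ give
$$x^TX_Nx\le\frac\kappa2\sum_j\|u_j\|^2\le\frac{132\,\kappa^2N^\alpha}{1-k}\,x^TH^{-1}x\le132\,\kappa^3N^\alpha\,x^TH^{-1}x.\qquad∎$$

#### A.2.3 Lower bound in Theorem 3.1

Let $\rho=1/(1+\varepsilon)$, and define
$$U=\sum_{j=1}^N\rho^{-j}u_jz^j,\qquad V=HU.$$
For $i\le N$, we have $(u_j)_i=0$ when $j>i$, and $(Hu_j)_i=0$ when $j<i$. For $i>N$, we have $(u_j)_i=0$ when $j<i-N$, and $(Hu_j)_i=0$ when $j>i-N$. So Lemma A.2 applies, and $\|U-V\|\le k\|U\|$.

Take $h=\zeta^{-\beta}$ and $\omega=\operatorname{Re}h-k|h|$. Since $0<h(0)\le1$ and $\rho^{-N}\le e$,
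$$\int\omega\|U\|^2\le e^2\sum_{j=1}^N\|u_j\|_H^2.$$
The Poisson kernel at the point $\rho$ is $P=(2\varepsilon+\varepsilon^2)|\zeta|^{-2}\le3\varepsilon|\zeta|^{-2}$. By Lemma A.3,
$$\omega\ge(1-k)\,\varepsilon\,|\zeta|^{\alpha-2}\ge\tfrac13(1-k)N^{-\alpha}P.$$
Since $y_N-y_0=U(\rho)=\int PU$, Jensen's inequality gives
$$\|y_N-y_0\|^2\le\int P\|U\|^2\le\frac{3e^2N^\alpha}{1-k}\sum_{j=1}^N\|u_j\|_H^2.$$

The vectors $y_0$ and $y_N$ have disjoint supports, so by (5) the left side is at least $\|x_\Omega\|^2/(1+k)^2$. Sum over translates by multiples of $N$ and apply Lemma A.1:
$$\frac{2\|x\|^2}{(1+k)^2}\le\frac{3e^2N^\alpha}{1-k}Q_N(x)\le6e^2\kappa N^\alpha\,x^TX_Nx.$$
Finally, $x^TH^{-1}x\le\|x\|^2/(1-k)\le6e^2\kappa^2N^\alpha\,x^TX_Nx$, and $6e^2<45$. ∎

### A.3 Proof of Theorem 3.2

For $b$ below any fixed threshold depending on $\kappa$, the identity matrix satisfies both claims. So we may assume that $b$ is large. Put
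$$\gamma=\frac\alpha2\in\big(0,\tfrac12\big),\qquad c=\cos\pi\gamma=\sqrt{1-k^2},\qquad \tau=\tan\frac{\pi\gamma}2=\sqrt{\frac{1-c}{1+c}}<1.$$

#### A.3.1 From polynomials to matrices

Fix $M\ge1$. For a real Laurent polynomial $f=\sum f_mz^m$, let $f^*(z)=z^Mf(1/z)$. Let $\operatorname{seq}(f)$ be the sequence that interleaves the coefficients of $f$ and $f^*$:
$$\operatorname{seq}(f)_{2m+1}=f_m,\qquad \operatorname{seq}(f)_{2m+2}=f_{M-m}.$$
Let $\sigma$ be the shift of sequences two places to the right.

**Lemma A.4** (Realization). *Let $p\ne0$ and $q$ be real Laurent polynomials with*
$$|p-q|\le\tau|p+q|\quad\text{on the circle}.\tag{7}$$
*Then there is a real symmetric operator $\mathcal H$ on $\ell^2(\mathbb Z)$ that has unit diagonal, commutes with $\sigma$, and satisfies*
$$\|I-\mathcal H\|\le k,\qquad \mathcal H\operatorname{seq}(p)=c\operatorname{seq}(q).$$

*Proof.* After squaring, both (7) and $|cq-p|\le k|p|$ are equivalent to $c(|p|^2+|q|^2)\le2\operatorname{Re}(p\bar q)$. Hence $a=(cq-p)/p^*$ is defined almost everywhere, satisfies $|a|\le k$, and has real Fourier coefficients.

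Identify a sequence with the pair of generating functions of its odd and even entries. Let $\mathcal H$ be multiplication by
$$\begin{pmatrix}1&a\\ \bar a&1\end{pmatrix}.$$
We have $p+ap^*=cq$. Conjugating this identity and multiplying by $z^M$ gives $p^*+\bar ap=cq^*$. The remaining properties are immediate. ∎

In both constructions, $H$ is the principal submatrix of $\mathcal H$ on $[n]$. It has unit diagonal and spectrum in $[1-k,1+k]$.

#### A.3.2 A large eigenvalue

Let $M=\lfloor b/2\rfloor$, and let $p$ be the Fejér mean of $(1-z)^{-\gamma}$:
$$p(z)=\sum_{j=0}^M\Big(1-\frac j{M+1}\Big)\binom{j+\gamma-1}{j}z^j.$$
The boundary values of $(1-z)^{-\gamma}$ are integrable and lie in the convex sector $|\operatorname{Im}w|\le\tau\operatorname{Re}w$. The Fejér kernel is nonnegative, so $p$ takes values in this sector too. Thus (7) holds with $q(z)=p(1/z)$. Also $p(0)=1$ and
$$p(1)\ge\frac12\binom{\lfloor M/2\rfloor+\gamma}{\lfloor M/2\rfloor}\gtrsim M^\gamma.$$

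Let $\mathcal H$ be given by Lemma A.4. The vector $t=\operatorname{seq}(p)$ is supported in $C=[1,2M+2]$ and equals $1$ at both endpoints of $C$. The vector $\mathcal Ht=c\operatorname{seq}(q)$ equals $c$ at these endpoints and vanishes on $S=[2,2M+1]$. So $\|t\|_H^2=2c$, and $t$ is $H$-orthogonal to $\mathbb R^S$.

Let $x$ be the all-ones vector in $\mathbb R^n$. Then $t^TH(y_C-y_S)=t^Tx=2p(1)$. By (4) and Cauchy–Schwarz,
$$x^T(R_C-R_S)x\ge\frac{2p(1)^2}{c}\gtrsim b^\alpha.$$
The same bound holds for every even translate of $(C,S)$ inside $[n]$. There are $\lfloor n/2\rfloor-M\ge n/8$ such translates.

Every translate of $R_C-R_S$ is positive semidefinite. By (2) and Lemma A.1, the sum of all of them is
$$\Sigma_{2M+2}-\Sigma_{2M}=X_{2M}+X_{2M+1}\preceq(1+\kappa)X_b.$$
Hence $x^TX_bx\gtrsim nb^\alpha$, while $x^TH^{-1}x\lesssim n$. This proves the first claim. ∎

#### A.3.3 Two auxiliary polynomials

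**Lemma A.5.** *For all $M$ sufficiently large in terms of $\kappa$, there are real polynomials $F,E$ of degree at most $M$ such that*
$$F(1)=E(1)=1,\qquad \int|F|^2+\int|E|^2\lesssim M^{-\alpha},$$
*and, with $G=F-E$ and $\psi=M\theta/2$,*
$$\sin^2\!\psi\,(\operatorname{Im}G)^2+\cos^2\!\psi\,(\operatorname{Im}F)^2\le\tau^2\big[\sin^2\!\psi\,(\operatorname{Re}F)^2+\cos^2\!\psi\,(\operatorname{Re}G)^2\big]\tag{8}$$
*on the circle.*

*Proof.* Write $s=M|\theta|$. We choose three constants, depending only on $\kappa$. Let $J=\lceil24/\tau\rceil$. Choose $s_*\ge\pi$ such that
$$4^{J+1}\pi^2s^{-2}\le\frac\gamma{10}(1+s)^{-3/2}\quad\text{for all }s\ge s_*.\tag{9}$$
Put $\nu=\tau/(60Js_*)$. Assume $M\ge2^{J+1}$.

**Constructing $F$.** Let $\xi=1+\nu M(1-z)$ and $f=\xi^{-\gamma}$. The Taylor coefficients $f_j$ are nonnegative, with $\sum f_j=1$ and $\sum jf_j=\gamma\nu M$. The Fejér mean $F_0=\sum_{j\le M}(1-\frac j{M+1})f_jz^j$ therefore has $\frac12\le1-\gamma\nu\le F_0(1)\le1$. Put $F=F_0/F_0(1)$. Its coefficients are nonnegative and $F'(1)\le2\gamma\nu M$, so
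$$|F-1|\le\nu s.\tag{10}$$
Since $|\xi|\ge\nu M|1-z|$ and $2\gamma=\alpha<1$, we have $\int|F|^2\le4\int|f|^2\lesssim M^{-\alpha}$.

The function $\mu(w)=\tau\operatorname{Re}w-|\operatorname{Im}w|$ is concave and positively homogeneous. Let $\phi=\arg\xi$. From $\operatorname{Re}\xi\ge1$ we get $\cos\phi\ge1/|\xi|$, and therefore
$$\mu(f)=|\xi|^{-\gamma}\,\frac{\sin\big(\gamma(\frac\pi2-|\phi|)\big)}{\cos(\pi\gamma/2)}\ge\gamma|\xi|^{-\gamma}\cos\phi\ge\gamma(1+\nu s)^{-3/2}.$$
The Fejér kernel is at least $(M+1)\sin^21$ on $|\theta|\le1/M$, so it has mass at least $1/5$ there. Jensen's inequality and $\nu\le\frac12$ give
$$\mu(F)\ge\mu(F_0)\ge\frac\gamma5\big(1+\nu(s+1)\big)^{-3/2}\ge\frac\gamma{10}(1+s)^{-3/2}.\tag{11}$$

**Constructing $E$.** Let $D_\ell=(1+z+\dots+z^{\ell-1})/\ell$, and define
$$E=\frac1J\sum_{r=1}^JD_{\ell_r}^2,\qquad \ell_r=\lfloor2^{-r}M\rfloor\ge2^{-r-1}M.$$
Then $\deg E<M$, $E(1)=1$ and $\int|E|^2\le1/\ell_J\lesssim1/M$. We use the bounds
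$$|D_\ell|\le\min\Big\{1,\frac\pi{\ell|\theta|}\Big\},\qquad |D_\ell^2-1|\le\ell|\theta|.$$
The first gives
$$|E|\le4^{J+1}\pi^2s^{-2}.\tag{12}$$
Together they give $|\operatorname{Im}D_{\ell_r}^2|\le\min\{s_r,4\pi^2/s_r^2\}$, where $s_r=2^{-r}s$. The sum of these bounds over $r$ is at most $s$. Splitting the sum at $s_r=4$ shows that it is also at most $8+\pi^2/3<12$. Hence
$$|\operatorname{Im}E|\le\tau\min\{s/24,\ 1/2\}.\tag{13}$$

For $\ell\ge2$, the function $|D_\ell|$ decreases on $0\le\theta\le2\pi/\ell$ and is at most $\frac12$ for $2\pi/\ell\le\theta\le\pi$. At $\theta=\pi/(4\ell)$ it is at most $\sin(\pi/8)/(2\sin(\pi/16))=\cos(\pi/16)$. If $s\ge\pi$, then $\ell_1|\theta|\ge\pi/4$, so $|D_{\ell_1}|^2\le\cos^2(\pi/16)\le1-\frac1{30}$. Thus
$$\operatorname{Re}E\le1-\frac1{30J}\quad\text{for }s\ge\pi.\tag{14}$$

**Checking (8).** In the first two ranges below, we prove the stronger pair of inequalities
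$$|\operatorname{Im}G|\le\tau\operatorname{Re}F,\qquad |\operatorname{Im}F|\le\tau\operatorname{Re}G.\tag{15}$$

- *Case $s\ge s_*$.* By (9), (11) and (12), $|E|\le\mu(F)$. Hence $|\operatorname{Im}G|\le|\operatorname{Im}F|+|E|\le\tau\operatorname{Re}F$. Likewise, $\tau\operatorname{Re}G\ge\tau\operatorname{Re}F-|E|\ge|\operatorname{Im}F|$.

- *Case $\pi\le s\le s_*$.* By (10), $|F-1|\le\tau/(60J)$. Then (14) gives $\operatorname{Re}G\ge1/(60J)$, which proves the second inequality in (15). By (13), $|\operatorname{Im}G|\le\tau/2+\tau/60\le\tau\operatorname{Re}F$, which is the first.

- *Case $s\le\pi$.* By (10) and (13), both $|\operatorname{Im}F|$ and $|\operatorname{Im}G|$ are at most $\tau s/12$. So the left side of (8) is at most $(\tau s/12)^2$. Since $|\sin\psi|\ge s/\pi$ and $\operatorname{Re}F\ge\frac12$, the right side is at least $(\tau s/(2\pi))^2$, which is no smaller. ∎

#### A.3.4 A small eigenvalue

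Let $M=\lceil b/2\rceil$, and take $F,E$ from Lemma A.5. Define
$$p(z)=F(z)-\tfrac12\big(E(z)+z^ME(1/z)\big),\qquad q(z)=F(1/z)-\tfrac12\big(E(1/z)+z^ME(z)\big).$$
On the circle,
$$e^{-i\psi}(p-q)=2\sin\psi\operatorname{Im}G+2i\cos\psi\operatorname{Im}F,$$
$$e^{-i\psi}(p+q)=2\cos\psi\operatorname{Re}G-2i\sin\psi\operatorname{Re}F.$$
So (8) is exactly condition (7). The polynomial $p$ has degree at most $M$, with $p(1)=0$ and $\int|p|^2\lesssim M^{-\alpha}$. The coefficients of $q$ satisfy
$$q_m=0\ \text{ for }0<m<M,\qquad \sum_{m\le0}q_m=\tfrac12,\qquad \sum_{m\ge M}q_m=-\tfrac12.\tag{16}$$
In particular $q\ne0$, and then (7) forces $p\ne0$. Let $\mathcal H$ be given by Lemma A.4, and put $t=\operatorname{seq}(p)$. Then $\|t\|^2\lesssim b^{-\alpha}$.

**The local solutions.** Define $v_i=\sum_{l\ge0}t_{i-2l}$. Because $p(1)=0$, the vector $v$ is supported in $A=[1,2M]$. Also $v-\sigma v=t$, so $\mathcal Hv-\sigma\mathcal Hv=c\operatorname{seq}(q)$. Since $\mathcal Hv\in\ell^2$, it follows that
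$$(\mathcal Hv)_i=c\sum_{l\ge0}\operatorname{seq}(q)_{i-2l}.$$
By (16), this equals $(-1)^{i+1}c/2$ for $i\in A$.

Let $x\in\mathbb R^n$ have entries $x_i=(-1)^{i+1}c/2$. We have shown that $y_A=v$ and $y_{A+2}=\sigma v$, so $y_A-y_{A+2}=t$.

**One step of the window.** Put $C=[1,2M+2]$ and $S=[3,2M]$. The residual $x-Hy_A$ vanishes on $A$ and equals $-Ht$ on $C\setminus A$. Since $y_C-y_A=R_C(x-Hy_A)$,
$$\|y_C-y_A\|_H^2\le\frac{(1+k)^2}{1-k}\|t\|^2.$$
Next, $y_S$ is the $H$-orthogonal projection of $y_A$ onto $\mathbb R^S$, and $y_A$ agrees with $t$ on $A\setminus S=\{1,2\}$. Comparing $y_S$ with the restriction of $y_A$ to $S$ gives $\|y_A-y_S\|_H^2\le(1+k)\|t\|^2$. By (4),
$$x^T(R_C-R_S)x\lesssim b^{-\alpha}.\tag{17}$$
The same bound holds for every even translate of $(C,S)$ inside $[n]$.

**Summing the steps.** Write $x^TX_bx=\sum_{j=1}^nT_j$, where $T_j=x^T(R_{[j,j+b]}-R_{[j+1,j+b]})x$. Since $b\in\{2M-1,2M\}$, for $j\in\{1,2\}$ we have
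$$S\subseteq[j+1,j+b]\subseteq[j,j+b]\subseteq C.$$
By (4), $R_W$ is monotone in $W$. So (17) and its translates give $T_j\lesssim b^{-\alpha}$ for all $j\le n-2M-1$.

The terms with $j\ge n-b$ telescope to $x^TR_{[n-b,n]}x$, which is $\lesssim b$ by (5). At most one term remains, namely $j=n-b-1$, and it is also $\lesssim b$ by (5). Therefore
$$x^TX_bx\lesssim nb^{-\alpha}+b,\qquad x^TH^{-1}x\gtrsim n.$$
This proves the second claim. ∎

### A.4 Proof of Theorem 3.4

Each index lies in $N$ windows of length $N$, so (5) gives
$$\Sigma_N\preceq\frac N{1-k}I\preceq N\kappa H^{-1}.\tag{18}$$

*Part 1.* The upper bound follows from $\bar X_m\preceq\Sigma_{2m}/m$ and (18).

For the lower bound, let $A=[j+1,j+m]$ and $B=A+m$. These sets are disjoint, so (5) gives
$$\|y_A-y_B\|_H^2\ge\frac{1-k}{(1+k)^2}\big(\|x_A\|^2+\|x_B\|^2\big).$$
By (4) and the triangle inequality,
$$\|y_A-y_B\|_H^2\le2\,x^T(2R_{A\cup B}-R_A-R_B)x.$$
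Summing over $j\in\mathbb Z$ yields
$$\frac{2m(1-k)}{(1+k)^2}\|x\|^2\le4m\,x^T\bar X_mx.$$
Since $\|x\|^2\ge(1-k)x^TH^{-1}x$, we conclude that $\bar X_m\succeq H^{-1}/(2\kappa^2)$.

*Part 2.* For $b\ge m$, the matrix $Z$ is feasible in (1) and is the unconstrained minimizer for the input $Z^{-1}$. Hence $X_b(Z^{-1})=Z$, and so $\bar X_m(Z^{-1})=Z$.

The hypothesis gives $H/(1+\delta)\preceq Z^{-1}\preceq H/(1-\delta)$. Passing to principal submatrices, inverting, and summing over windows, we obtain
$$(1-\delta)\Sigma_N(H)\preceq\Sigma_N(Z^{-1})\preceq(1+\delta)\Sigma_N(H).$$
By (18),
$$\pm\big(\bar X_m(H)-Z\big)\preceq\frac\delta m\big(\Sigma_{2m}(H)+\Sigma_m(H)\big)\preceq3\kappa\delta H^{-1}.$$
Adding $\pm(Z-H^{-1})\preceq\delta H^{-1}$ completes the proof. ∎
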